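\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}_\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}

\title{Restarted Riemannian conjugate gradients versus Chebyshev filters:
sharp local rates for the symmetric eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate of Chebyshev-filtered subspace iteration does not depend on how widely the $p$ wanted eigenvalues are spread. This paper asks whether gradient-type methods on the Grassmann manifold share this property, close to the dominant subspace and in exact arithmetic. We consider Riemannian conjugate gradients with exact line search, restarted every $m$ steps. Its worst local error reduction per cycle, over all matrices with a given bound on the relative gap, is shown to be exactly that of the Chebyshev filter of degree $\lfloor m/2^{p-1}\rfloor$. Thus an arbitrarily large spread costs at most a factor $2^{p-1}$ in degree, and this factor is sharp. No method that combines gradients with bounded scalar coefficients has a better local worst case. When the wanted eigenvalues form a geometric sequence above an interval of unwanted ones, the worst-case slowdown for long cycles is $\exp((2+o(1))\sqrt p)$, for every fixed ratio and gap. Finally, under nondegeneracy assumptions on the matrix and on a nearby start, the leading Ritz value converges no faster than the trace.
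\end{abstract}

\textbf{AMS:} 65F15, 65K10, 41A50

\section{Introduction}

In subspace iteration, the wanted eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ do not get in each other's way. Each eigenvector is approached at a rate set by its own eigenvalue and the unwanted spectrum \cite{Rut,Saad}. The subspace as a whole converges at a rate set by the relative gap $(\lambda_p-\lambda_{p+1})/(\lambda_p-\lambda_n)$, in which $\lambda_1$ plays no part. This matters in principal component analysis, for example, where the leading eigenvalues may differ by orders of magnitude.

Alimisis, Saad and Vandereycken \cite{ASV} proposed gradient-type methods on the Grassmann manifold as a parameter-free replacement for subspace iteration. Their Riemannian conjugate gradient (CG) method uses one block product with the matrix per step, and in their experiments it often matches or beats an optimally tuned Chebyshev filter. They conjecture a rate governed by the square root of the Riemannian condition number $\kappa=(\lambda_1-\lambda_n)/(\lambda_p-\lambda_{p+1})$. The rates proved for steepest descent \cite{ASV,AV} and for a Nesterov-type method \cite{AVV} are also expressed through $\kappa$. All of these become arbitrarily slow as $\lambda_1$ grows. It is known that CG methods cannot beat the Lanczos method, since they work in the same Krylov space \cite{EAS}, but this does not say how far behind they can fall.

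We therefore ask how much the spread of the wanted eigenvalues really costs a gradient-type method. For the restarted CG method of \cite{ASV}, the question has an exact local answer. Near the dominant subspace, a cycle of $m$ steps achieves the reduction guaranteed by the Chebyshev filter of degree $\lfloor m/2^{p-1}\rfloor$, whatever the values of $\lambda_1,\dots,\lambda_{p-1}$, and in the worst case it achieves no more (Theorem~\ref{thm:main}). In other words, each additional wanted eigenvalue can halve the effective degree, but it cannot do more harm than that. No other choice of bounded step sizes and momentum coefficients improves this worst case.

The proof leads to a polynomial minimax problem on a union of $p$ intervals of equal length. The reduction follows classical ideas: restarted nonlinear CG imitates linear CG near a minimizer \cite{Cohen}, and the minimax bound for linear CG is attained \cite{Gr79}. For two intervals of equal length, a quadratic change of variable is a standard tool \cite{Fischer}. Several clusters are usually treated with products of Chebyshev polynomials, see \cite{SCH} for a recent bound and \cite{CLS} for examples showing that the positions of the clusters matter.

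Two other results are close to ours. Kelner et al.\ \cite{Kelner} give nearly matching upper and lower bounds for a fixed number of clusters. Their upper bound contains a factor $\log^{p-1}\kappa$, and their lower bound requires each cluster to have condition number at least two, which fails here. Musco, Musco and Sidford \cite{MMS}, in a study of rounding errors, construct unions of $O(\log^2\kappa)$ short intervals that require degree $\Omega(\kappa^{1/5})$. A bound that is free of $\kappa$ and exact for every $m$ and $p$ appears to be new.

Sections~\ref{sec:local} and~\ref{sec:worst} prove the main result. Section~\ref{sec:geom} shows that a geometric sequence of wanted eigenvalues already causes a worst-case slowdown that is superpolynomial in $p$. Section~\ref{sec:ritz} looks in the opposite direction, at the effect of the other wanted eigenvalues on the leading Ritz value. All results are local and assume exact arithmetic, and the neighbourhoods involved depend on the matrix and on $m$.

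\section{Background and notation}

\subsection{Notation and assumptions}

Let $A$ be real symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The error ratios studied below are unchanged by shifts, positive scalings and orthogonal similarities. We thus take $A=\Diag(\Lambda_\alpha,\Lambda_\beta)$ diagonal, with $\Lambda_\alpha$ of size $p$, and assume that
\begin{equation}\label{eq:norm}
\lambda_p=1,\qquad \lambda_{p+1},\dots,\lambda_n\in[0,\ell],\qquad \ell=1-\delta .
\end{equation}
The number $\delta\in(0,1)$ is fixed throughout. It is a lower bound for the relative gap. We write $\cA_p$ for the set of matrices, of any size, that satisfy \eqref{eq:norm}, and $\cA(\lambda)$ for those with prescribed wanted eigenvalues $\lambda=(\lambda_1,\dots,\lambda_p)$. Norms and inner products of matrices are the Frobenius ones unless indicated otherwise.

For $X\in\mathbb R^{n\times p}$ with $X^TX=I$, let
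\[
\phi(X)=-\tfrac12\Tr(X^TAX),\qquad \Delta(X)=\phi(X)-\min\phi .
\]
The minimum is attained at the dominant subspace $\cV$. If $\theta_i$ are the principal angles between the span of $X$ and $\cV$, then
\begin{equation}\label{eq:growth}
\Delta(X)\ge\frac\delta2\sum_i\sin^2\theta_i ,
\end{equation}
see the proof of quadratic growth in \cite{AV}. A subspace near $\cV$ has a unique basis of the form
\[
X[Z]=\col{I}{Z}(I+Z^TZ)^{-1/2},
\]
and we write $Z(X)$ for this coordinate of the span of $X$. Expanding the trace gives
\begin{equation}\label{eq:quad}
\Delta(X[Z])=\psi(Z)+O(\|Z\|^4),\quad
\psi(Z)=\tfrac12\langle Z,\cH Z\rangle,\quad
\cH Z=Z\Lambda_\alpha-\Lambda_\beta Z .
\end{equation}
The Hessian $\cH$ multiplies each entry of $Z$ by a difference $\lambda_i-\lambda_j$ with $i\le p<j$. Its spectrum therefore lies in
\[
E=E(\lambda)=\bigcup_{i=1}^p[\lambda_i-\ell,\lambda_i]\subset[\delta,\lambda_1].
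\]

\subsection{Subspace iteration}

Let $C_m$ be the Chebyshev polynomial of the first kind and put
\[
\tau_m=1\Big/C_m\Big(\frac{1+\delta}{1-\delta}\Big).
\]
Applying the filter $f(t)=C_m((2t-\ell)/\ell)$ costs $m$ block products with $A$. It maps $Z$ to $f(\Lambda_\beta)Zf(\Lambda_\alpha)^{-1}$, so each entry is multiplied by at most $\tau_m$ in absolute value. By \eqref{eq:quad}, the worst local reduction factor for $\Delta$ over $\cA(\lambda)$ is $\tau_m^2$, for every $\lambda$. It is attained when $\lambda_{p+1}=\ell$.

\subsection{Gradient-type methods}

Put $\Pi_k=I-X_kX_k^T$ and $G_k=\grad\phi(X_k)=-\Pi_kAX_k$. We call RCG($m$) the Polak--Ribi\`ere method of \cite{ASV}, restarted every $m$ steps. It takes $P_k=G_k$ when $m$ divides $k$, and otherwise
\[
P_k=\Pi_k(G_k+\beta_kP_{k-1}),\qquad
\beta_k=\frac{\langle G_k-G_{k-1},G_k\rangle}{\|G_{k-1}\|^2}.
\]
If $\langle G_k,P_k\rangle\le0$, then $P_k$ is reset to $G_k$. The next iterate is a point of the curve
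\begin{equation}\label{eq:curve}
X(\mu)=(X_k-\mu P_k)(I+\mu^2P_k^TP_k)^{-1/2},\qquad 0\le\mu\le\infty,
\end{equation}
at which $\phi$ is smallest. If $G_k=0$, the iteration stays at $X_k$. The case $m=1$ is steepest descent with exact line search. The \emph{local factor} of RCG($m$) is
\[
\rho_m(A)=\limsup_{X_0\to\cV}\frac{\Delta(X_m)}{\Delta(X_0)} .
\]
Multiplying $X_0$ on the right by an orthogonal matrix does the same to all iterates. We may therefore assume that each cycle starts from a basis $X[Z]$.

More generally, a \emph{scalar method} takes $X_{k+1}$ to be the polar factor of
\[
X_k-\sum_{j=0}^kc_{kj}\,\Pi_k\Pi_{k-1}\cdots\Pi_jG_j ,
\]
where the real numbers $c_{kj}$ may depend on $A$ and $X_0$ in any way. This covers step size schedules, heavy-ball momentum and the usual CG formulas.

\subsection{Residual polynomials}

Let $\cP_m$ be the set of real polynomials $Q$ of degree at most $m$ with $Q(0)=1$. For a finite union $F\subset(0,\infty)$ of compact intervals of positive length, define
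\[
e_m(F)=\min_{Q\in\cP_m}\max_{x\in F}|Q(x)| .
\]
In particular, $e_m([\delta,1])=\tau_m$. We need a few standard facts from potential theory \cite{DTT,Ransford}. Let $\omega_F$ be the equilibrium measure of $F$. The Green's function
\[
g_F(z)=\int\log|z-w|\,d\omega_F(w)-\log\operatorname{cap}(F)
\]
is continuous and nonnegative on $\mathbb C$, harmonic off $F$, and zero on $F$. It satisfies
\begin{equation}\label{eq:BW}
e_m(F)\ge e^{-mg_F(0)},\qquad \lim_{m\to\infty}e_m(F)^{1/m}=e^{-g_F(0)} .
\end{equation}
An interval $K$ of length $\ell$ has capacity $\ell/4$, so that
\begin{equation}\label{eq:cap}
\int\log|x-z|\,d\omega_K(x)\ge\log(\ell/4)\qquad\text{for all }z\in\mathbb C .
\end{equation}

\section{Local convergence of the restarted method}\label{sec:local}

In this section the wanted eigenvalues are fixed. We show that the worst local factor over $\cA(\lambda)$ is $e_m(E)^2$.

\subsection{Linearization}

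Let $Z_0,Z_1,\dots$ be the iterates of linear CG for minimizing $\psi$, written as $Z_{j+1}=Z_j-\hat\mu_jD_j$ with $D_0=\cH Z_0$. Recall that $Z_k$ minimizes $\psi$ among the matrices $Q(\cH)Z_0$ with $Q\in\cP_k$.

\begin{lemma}\label{lem:lin}
Let $k\le m$, and let $Z_0$ range over a compact set on which $Z_0,\dots,Z_{k-1}$ are nonzero. Then RCG($m$) started at $X[\eps Z_0]$ satisfies
\[
Z(X_k)=\eps Z_k+O(\eps^2),\qquad \Delta(X_k)=\eps^2\psi(Z_k)+O(\eps^3)
\]
as $\eps\to0$, uniformly in $Z_0$.
\end{lemma}

\begin{proof}
For bounded $Z$ and orthonormal $X$, direct substitution shows that
\begin{equation}\label{eq:expand}
X=\col{I}{\eps Z}+O(\eps^2)\quad\Longrightarrow\quad
\grad\phi(X)=\col{0}{\eps\cH Z}+O(\eps^2),
\end{equation}
and that $I-XX^T=\Diag(0,I)+O(\eps)$. We prove by induction that
\[
X_j=\col{I}{\eps Z_j}+O(\eps^2)\quad(j\le k),\qquad
P_j=\col{0}{\eps D_j}+O(\eps^2)\quad(j<k).
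\]
Let $j<k$, and suppose that this holds for $X_0,\dots,X_j$ and for the earlier directions. If $j\ge1$, then $\|G_{j-1}\|/\eps$ is bounded below, so $\beta_j$ is within $O(\eps)$ of the coefficient of linear CG. The formula for $P_j$ follows. Since $\langle\cH Z_j,D_j\rangle=\|\cH Z_j\|^2$ is bounded below, no reset occurs and $\|P_j\|_2/\eps$ is bounded below.

Next we bound the step $\mu_j$. We have $\Delta(X_{j+1})\le\Delta(X_j)=O(\eps^2)$, so by \eqref{eq:growth} both iterates are within $O(\eps)$ of $\cV$. The largest principal angle between them is $\arctan(\mu_j\|P_j\|_2)$. Hence $\mu_j=O(1)$.

For bounded $\mu$, the curve \eqref{eq:curve} has the form in \eqref{eq:expand} with $Z=Z_j-\mu D_j$, and $X'(\mu)=-P_j+O(\eps^2)$. Therefore
\[
\frac{d}{d\mu}\phi(X(\mu))=\langle\grad\phi(X(\mu)),X'(\mu)\rangle
=-\eps^2\langle\cH(Z_j-\mu D_j),D_j\rangle+O(\eps^3).
\]
This derivative is negative at $0$, so $\mu_j$ is an interior minimizer and the derivative vanishes there. Thus $\mu_j=\hat\mu_j+O(\eps)$, which gives the formula for $X_{j+1}$. The statement now follows from \eqref{eq:quad}.
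\end{proof}

\begin{proposition}\label{prop:upper}
Every $A\in\cA(\lambda)$ satisfies $\rho_m(A)\le e_m(E)^2$.
\end{proposition}

\begin{proof}
Take starts $X[\eps_\nu Z^{(\nu)}]$ that realize the upper limit, with $\eps_\nu\to0$ and $\|Z^{(\nu)}\|=1$. We may assume that $Z^{(\nu)}\to Z_0$. Let $k$ be the first index below $m$ with $Z_k=0$, or $k=m$ if there is none. Lemma~\ref{lem:lin} applies on a small closed ball around $Z_0$, and gives
\[
\Delta(X_k)/\Delta(X_0)\to\psi(Z_k)/\psi(Z_0)\le e_m(E)^2 .
\]
The remaining steps of the cycle do not increase $\Delta$.
\end{proof}

The polynomial $1-x/\lambda_1$ shows that $e_m(E)<1$. Near $\cV$, each cycle therefore reduces $\Delta$ by a fixed factor. For a start $X[\eps Z_0]$, it follows from \eqref{eq:growth} and \eqref{eq:quad} that
\begin{equation}\label{eq:sum}
\sum_{r\ge0}\eps_r=O(\eps),\qquad\text{where }\eps_r=\|Z(X_{rm})\| .
\end{equation}

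\subsection{Sharpness and optimality}

The next construction uses Greenbaum's worst-case weights for linear CG \cite{Gr79}. They are placed in a sparsity pattern that the nonlinear iteration preserves.

\begin{proposition}\label{prop:lower}
For every $\lambda$ and $m\ge1$, there are $A\in\cA(\lambda)$ of size $p+m+1$ and $Z_0\ne0$ such that the following holds for the start $X[\eps Z_0]$, as $\eps\to0$.
\begin{enumerate}
\item Every scalar method whose coefficients stay bounded satisfies
\[
\Delta(X_m)/\Delta(X_0)\ge e_m(E)^2-O(\eps).
\]
\item RCG($m$) satisfies $\Delta(X_{(r+1)m})/\Delta(X_{rm})=e_m(E)^2+O(\eps)$, uniformly in $r\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The functions $x,\dots,x^m$ form a Haar system on $E$. By the alternation theorem, the optimal polynomial takes the values $(-1)^je_m(E)$ at some points $h_0<\dots<h_m$ of $E$. The first sign is positive because all $m$ roots lie to the right of $h_0$. Lagrange interpolation gives
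\begin{equation}\label{eq:lagr}
\sum_{j=0}^mw_jQ(h_j)=1\quad\text{for all }Q\in\cP_m,\qquad
w_j=\prod_{l\ne j}\frac{h_l}{h_l-h_j}.
\end{equation}
The sign of $w_j$ is $(-1)^j$, so $e_m(E)\sum_j|w_j|=1$.

Write $h_j=\lambda_{i(j)}-t_j$ with $t_j\in[0,\ell]$, and take $\Lambda_\beta=\Diag(t_0,\dots,t_m)$. Let $\mathcal Z$ be the space of matrices whose row $j$ vanishes outside column $i(j)$, with coordinates $z_j=\sqrt{h_j}\,Z_{j,i(j)}$. If all $z_j$ are nonzero, then \eqref{eq:lagr} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\frac{\psi(Q(\cH)Z)}{\psi(Z)}=\frac{\sum_jQ(h_j)^2z_j^2}{\sum_jz_j^2}
\ge\Big(\sum_jz_j^2\Big)^{-1}\Big(\sum_j\frac{w_j^2}{z_j^2}\Big)^{-1}.
\end{equation}
Equality holds for exactly one $Q\in\cP_m$, namely the one with $Q(h_j)$ proportional to $w_j/z_j^2$. Choose $Z_0\in\mathcal Z$ with $z_j^2=|w_j|$. The right-hand side of \eqref{eq:CS} is then $e_m(E)^2$.

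For a scalar method with bounded coefficients, \eqref{eq:expand} and induction give
\[
X_k=\col{I}{\eps Q_k(\cH)Z_0}+O(\eps^2),\qquad
Q_{k+1}(x)=Q_k(x)-x\sum_{j\le k}c_{kj}Q_j(x),
\]
with $Q_0=1$. The polynomial $Q_m$ lies in $\cP_m$ and has bounded coefficients. The first claim follows from \eqref{eq:quad} and \eqref{eq:CS}.

For the second claim, note that the columns of $X[\eps Z_0]$ have disjoint supports. Since $A$ is diagonal, the matrices $X_k^TAX_k$, $X_k^TP_{k-1}$ and $P_k^TP_k$ are diagonal, and each column keeps its support, by induction. Hence $Z(X_k)\in\mathcal Z$ for all $k$. Describe the direction of $Z\in\mathcal Z$ by
\[
s_j=\log(z_j^2/|w_j|)-\log(z_0^2/|w_0|).
\]
By the equality case of \eqref{eq:CS}, a cycle of linear CG maps $(z_j)$ to a multiple of $(w_j/z_j)$. It therefore maps $s$ to $-s$. For $\|s\|\le1$, it reduces $\psi$ by the factor $e_m(E)^2+O(\|s\|)$.

Lemma~\ref{lem:lin} applies with $k=m$ to the compact set of unit matrices in $\mathcal Z$ with $\|s\|\le1$. So the nonlinear cycles satisfy $s^{(r+1)}=-s^{(r)}+O(\eps_r)$ as long as $\|s^{(r)}\|\le1$. Since $s^{(0)}=0$, induction and \eqref{eq:sum} give $\|s^{(r)}\|=O(\eps)$ for all $r$. The second claim now follows from Lemma~\ref{lem:lin}.
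\end{proof}

\section{The worst case over the wanted eigenvalues}\label{sec:worst}

Replacing $E$ by the interval $[\delta,\lambda_1]$ in Proposition~\ref{prop:upper} gives the usual bound in terms of $\sqrt{\lambda_1/\delta}$. To remove $\lambda_1$, we use the fact that the intervals of $E$ do not get longer as they move to the right.

\subsection{An upper bound by folding}

If $E$ is folded about its midpoint, its first and last intervals land on top of each other. One interval disappears, at the price of doubling the degree.

\begin{lemma}\label{lem:fold}
Let $F\subset[\delta,\infty)$ be a union of at most $p$ compact intervals with lengths in $(0,\ell]$. For every $d\ge0$ there is $Q\in\cP_{2^{p-1}d}$, with all its roots in the convex hull of $F$, such that $|Q|\le\tau_d$ on $F$.
\end{lemma}

\begin{proof}
We use induction on $p$. Let $[a,b]$ be the convex hull of $F$. If $b-a\le\ell$, as is always the case for $p=1$, take the Chebyshev polynomial of degree $d$ for $[a,b]$, normalized at $0$. It is bounded by $\tau_d$ on $F$, because
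\[
\frac{b+a}{b-a}\ge1+\frac{2\delta}{\ell}=\frac{1+\delta}{1-\delta}.
\]

Otherwise $a$ and $b$ lie in different intervals. Put $c=(a+b)/2$ and $\chi(x)=\min(x,2c-x)$. The map $\chi$ sends each interval of $F$ onto a subinterval of $[a,c]$ with length in $(0,\ell]$. The images of the intervals containing $a$ and $b$ both begin at $a$, so one contains the other. Thus $\chi(F)$ is a union of at most $p-1$ admissible intervals. Let $\widetilde Q$ be the polynomial given by the induction hypothesis for $\chi(F)$, and set
\[
Q(x)=\widetilde Q(x)\,\frac{\widetilde Q(2c-x)}{\widetilde Q(2c)} .
\]
Then $Q\in\cP_{2^{p-1}d}$, its roots lie in $[a,b]$, and $Q(x)=Q(\chi(x))$. All roots of $\widetilde Q$ lie in $[a,c]$, so $|\widetilde Q|$ is nondecreasing on $[c,2c]$. Hence the fraction is at most $1$ in absolute value for $x\in[0,c]$. For $x\in F$ we obtain $|Q(x)|\le|\widetilde Q(\chi(x))|\le\tau_d$.
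\end{proof}

\subsection{A matching lower bound}

Conversely, one distant interval uses up half of the degree.

\begin{lemma}\label{lem:half}
Let $F\subset(0,\infty)$ be a finite union of compact intervals of positive length, and let $K_R=[R-\ell,R]$. Then
\[
\liminf_{R\to\infty}e_m(F\cup K_R)\ge e_{\lfloor m/2\rfloor}(F).
\]
\end{lemma}

\begin{proof}
Let $R\to\infty$ along a sequence that realizes the lower limit, and let $Q_R$ be optimal for $F\cup K_R$. Comparison with the constant polynomial shows that $|Q_R|\le1$ on this set. In particular, the $Q_R$ are bounded on $F$, so we may assume that they converge to some $Q\in\cP_m$. It suffices to show that $d=\deg Q$ satisfies $2d\le m$.

Write $Q_R(x)=\prod_{j=1}^m(1-a_jx)$, where the $a_j\in\mathbb C$ are the roots of the monic polynomial $x^mQ_R(1/x)$. After renumbering they converge, and exactly $d$ of the limits are nonzero. We average the logarithm of the modulus of each factor with respect to $\omega_{K_R}$.

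A factor whose $a_j$ has a nonzero limit contributes $\log R+O(1)$. Any other factor contributes at least $-\log R-O(1)$. Indeed, if $|a_j|\le1/(2R)$, then $|1-a_jx|\ge1/2$ on $K_R$. If $|a_j|>1/(2R)$, then \eqref{eq:cap} gives
\[
\int\log|1-a_jx|\,d\omega_{K_R}(x)\ge\log|a_j|+\log(\ell/4)\ge-\log R+\log(\ell/8).
\]
The contributions add up to at most $0$, since $|Q_R|\le1$ on $K_R$. Thus $(2d-m)\log R$ is bounded above, which forces $2d\le m$.
\end{proof}

\subsection{The exact local factor}

We can now combine the two lemmas with the results of Section~\ref{sec:local}.

\begin{theorem}\label{thm:main}
Let $p,m\ge1$ and $d=\lfloor m/2^{p-1}\rfloor$. The local factor of RCG($m$) satisfies
\[
\sup_{A\in\cA_p}\rho_m(A)=\tau_d^2=C_d\Big(\frac{1+\delta}{1-\delta}\Big)^{-2}.
\]
Moreover, the following statements hold.
\begin{enumerate}
\item For every $A\in\cA_p$, every run of RCG($m$) that converges to $\cV$ without reaching it satisfies
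\[
\limsup_{r\to\infty}\frac{\Delta(X_{(r+1)m})}{\Delta(X_{rm})}\le\tau_d^2 .
\]
\item For every $\eta>0$ there are $A\in\cA_p$ of size $p+m+1$ and $Z_0$ such that, for all small $\eps>0$, the run started at $X[\eps Z_0]$ satisfies
\[
\frac{\Delta(X_{(r+1)m})}{\Delta(X_{rm})}\ge\tau_d^2-\eta\qquad\text{for all }r\ge0 .
\]
For $r=0$, the same holds for every scalar method whose coefficients stay bounded as $\eps\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:upper} and~\ref{prop:lower}, it is enough to show that $\sup_\lambda e_m(E(\lambda))=\tau_d$. Lemma~\ref{lem:fold} gives $e_m(E(\lambda))\le\tau_d$.

For the reverse inequality, fix $\eta'>0$ and put $m_j=\lfloor m/2^{p-1-j}\rfloor$. Then $m_0=d$, $m_{p-1}=m$ and $m_{j-1}=\lfloor m_j/2\rfloor$. Start from $F_0=[\delta,1]$. For $j=1,\dots,p-1$, use Lemma~\ref{lem:half} to choose $\lambda_{p-j}>\lambda_{p-j+1}$ so large that
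\[
F_j=F_{j-1}\cup[\lambda_{p-j}-\ell,\lambda_{p-j}]\qquad\text{satisfies}\qquad
e_{m_j}(F_j)\ge e_{m_{j-1}}(F_{j-1})-\eta' .
\]
Then $E(\lambda)=F_{p-1}$ and $e_m(E(\lambda))\ge\tau_d-(p-1)\eta'$.
\end{proof}

The convergence assumed in the first statement holds, for example, when $\Delta(X_0)<\delta/2$. Indeed, the first step of each cycle lowers $\phi$ by at least $2\|G_k\|^2/(5(\lambda_1-\lambda_n))$ \cite[Lemma~3]{ASV}, and every critical point other than $\cV$ has $\Delta\ge\delta/2$.

Since $\tau_d\le1/\cosh(2d\sqrt\delta)$, cycles of length $m=2^{p-1}\lceil\delta^{-1/2}\rceil$ eventually gain at least one digit each, however large $\lambda_1$ is. On the other hand, $\tau_0=1$. A rate that is uniform in $\lambda_1$ therefore exists if and only if the restart length is at least $2^{p-1}$.

\section{Geometric wanted eigenvalues}\label{sec:geom}

The matrices in the proof of Theorem~\ref{thm:main} have extremely separated eigenvalues. We now show that a large slowdown also occurs for an ordinary geometric sequence. Define
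\[
S(\lambda)=\frac{g_{[\delta,1]}(0)}{g_{E(\lambda)}(0)}
=\lim_{m\to\infty}\frac{\log\tau_m}{\log e_m(E(\lambda))},
\]
where the equality comes from \eqref{eq:BW}. By Section~\ref{sec:local}, this is the number of block products per digit for RCG($m$), divided by the same number for the Chebyshev filter. Both are taken locally, in the worst case over $\cA(\lambda)$, and in the limit of large $m$. Lemma~\ref{lem:fold} gives $S(\lambda)\le2^{p-1}$.

We estimate $S$ with test measures. The second part of the next lemma is related to the weighted averaging of $\log|Q|$ used in \cite{MMS}.

\begin{lemma}\label{lem:test}
Let $\nu$ be a positive measure on $E$ with mass $|\nu|\in(0,\infty)$.
\begin{enumerate}
\item If $\int\log|1-x/w|\,d\nu(w)\le-\gamma$ for all $x\in E$, then $g_E(0)\ge\gamma/|\nu|$.
\item If $\int\log|1-x/w|\,d\nu(x)\ge-\gamma$ for all $w\in E$, then $g_E(0)\le\gamma/|\nu|$.
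\end{enumerate}
\end{lemma}

\begin{proof}
Call the first integral $U(x)$. The function $U-|\nu|g_E$ is upper semicontinuous, harmonic off $E$, bounded at infinity, and at most $-\gamma$ on $E$. The maximum principle and $U(0)=0$ give the first claim. For the second, integrate the hypothesis with respect to $\omega_E$ and use $\int\log|1-x/w|\,d\omega_E(w)=-g_E(0)$ for $x\in E$.
\end{proof}

\begin{theorem}\label{thm:geom}
Fix $q>1$ and $\delta\in(0,1)$, and let $\lambda_i=q^{p-i}$ for $i\le p$. Then
\[
S(\lambda)=\exp\big((2+o(1))\sqrt p\,\big)\qquad\text{as }p\to\infty .
\]
\end{theorem}

\begin{proof}
Put $a=\log q$, $I_j=[q^j-\ell,q^j]$, $\omega_j=\omega_{I_j}$ and $\gamma=g_{I_0}(0)$. Thus $E=I_0\cup\dots\cup I_{p-1}$.

\emph{Upper bound.} Let $u_i(x)=\int\log|1-x/w|\,d\omega_i(w)=g_{I_i}(x)-g_{I_i}(0)$. For $x\in I_j$,
\[
u_i(x)\le\begin{cases}
0,& i>j,\\
-aj,& i=j,\\
a(j-i)+\log(1/\delta),& i<j.
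\end{cases}
\]
The first case holds because $g_{I_i}$ is nonincreasing on $[0,q^i]$. The second follows from $g_{I_j}(0)=\arccosh(2q^j/\ell-1)\ge aj$, and the third from $w\ge\delta q^i$ on $I_i$.

Put $b=(\gamma+\log(1/\delta))/a$, and define masses by
\[
k_0=1,\qquad jk_j=\sum_{i<j}(j-i+b)k_i\quad(j\ge1).
\]
Then $\sum_{i<p}k_iu_i\le-\gamma\sum_{i<j}k_i\le-\gamma$ on $I_j$ for $1\le j<p$. The bound $-\gamma$ also holds on $I_0$, where $u_0=-\gamma$. By Lemma~\ref{lem:test}, $S\le\sum_{j<p}k_j$.

The recurrence says that $k(t)=\sum_jk_jt^j$ satisfies $k'/k=(1-t)^{-2}+b(1-t)^{-1}$. Hence $k(t)=(1-t)^{-b}e^{t/(1-t)}$. Taking $t=1-p^{-1/2}$ gives
\[
S\le t^{-p}k(t)=\exp\big(2\sqrt p+O(\log p)\big).
\]

\emph{Lower bound.} Let $v_j(w)=\int\log|1-x/w|\,d\omega_j(x)$. There is $B=B(q,\delta)>0$ such that, for $w\in I_i$,
\[
v_j(w)\ge\Gamma_{ij}:=\begin{cases}
a(j-i)-B,& j>i,\\
-ai-B,& j=i,\\
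-Bq^{j-i},& j<i.
\end{cases}
\]
Indeed, \eqref{eq:cap} gives $v_j(w)\ge\log(\ell/4)-ai$, which covers $j=i$ and any finite set of pairs. If $\max(i,j)$ is large and $x\in I_j$, then $x/w\ge q^{j-i-1/2}$ for $j>i$, and $x/w\le q^{j-i+1/2}$ for $j<i$. This covers the remaining pairs.

Fix $s\in(0,1)$. Put $y_j=e^{-2s\sqrt j}$ for $j\ge j_0$, and $y_j=0$ for $j<j_0$. We claim that, for a large enough $j_0$,
\begin{equation}\label{eq:dual}
\sum_{j\ge0}\Gamma_{ij}y_j\ge0\qquad\text{for all }i\ge0 .
\end{equation}
The implied constants in the proof of this claim depend only on $q,\delta,s$. For $i\ge j_0$ and $r\ge0$, concavity of the square root gives $e^{-sr/\sqrt i}\le y_{i+r}/y_i\le1$. Since $ar-B$ is negative for boundedly many $r$,
\[
\Sigma_i:=\sum_{r\ge0}(ar-B)y_{i+r}
\ge y_i\Big(\sum_{r\ge0}(ar-B)e^{-sr/\sqrt i}-O(1)\Big)
\ge y_i\Big(\frac{ai}{s^2}-O(\sqrt i)\Big).
\]
If $\sqrt{j_0}\ge2/a$, then $y_j\le q^{(i-j)/2}y_i$ for $j<i$. The terms with $j<i$ in \eqref{eq:dual} thus add up to $O(y_i)$, and
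\[
\sum_j\Gamma_{ij}y_j\ge\Sigma_i-aiy_i-O(y_i)\ge y_i\big(a(s^{-2}-1)i-O(\sqrt i)\big).
\]
This is nonnegative if $j_0$ is large. For $i<j_0$, the sum in \eqref{eq:dual} is at least $\Sigma_{j_0}\ge0$. The claim is proved.

Now let $p>j_0$ and $\nu=\sum_{j<p}y_j\omega_j$, which has mass at least $y_{j_0}$. Dropping the terms with $j\ge p$ from \eqref{eq:dual} shows that, on $E$,
\[
\sum_{j<p}y_jv_j\ge-a\sum_{j\ge p}jy_j=-e^{-(2s+o(1))\sqrt p}.
\]
Lemma~\ref{lem:test} gives $S\ge e^{(2s+o(1))\sqrt p}$. As $s<1$ was arbitrary, the result follows.
\end{proof}

For these spectra, the estimate based on the Riemannian condition number predicts a slowdown of order $q^{p/2}$. The true worst case is much smaller, and its leading exponent does not depend on $q$. It still exceeds every power of $p$.

\section{Convergence of the leading Ritz value}\label{sec:ritz}

So far we have measured how the large wanted eigenvalues delay the subspace. They also lose their own advantage. Let $p\ge2$, let $\lambda_1$ be simple, and let $\tilde\lambda_1(X)$ be the largest eigenvalue of $X^TAX$. In subspace iteration, the first column of $Z$ is divided by $f(\lambda_1)$ and the last by the smaller number $f(\lambda_p)$. If $Z_0$ has no zero entry, then $(\lambda_1-\tilde\lambda_1)/\Delta$ tends to zero geometrically. This is the reason for iterating on more vectors than one needs.

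The next theorem shows that RCG($m$) behaves differently. Its proof adapts the monotonicity argument of Akaike \cite{Akaike} and Forsythe \cite{Forsythe} for quadratic functions.

\begin{theorem}\label{thm:ritz}
Let $A\in\cA_p$ with $\lambda_1$ simple, and suppose that $\cH$ has at least $m+1$ distinct eigenvalues. Let $Z_0$ have no zero entry. Then there is $c>0$ such that, for all small $\eps>0$, RCG($m$) started at $X[\eps Z_0]$ satisfies
\[
c\,\Delta(X_{rm})\le\lambda_1-\tilde\lambda_1(X_{rm})\le2\Delta(X_{rm})\qquad\text{for all }r\ge0 .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Cauchy interlacing. For the lower bound, we first study a cycle of linear CG. For a unit matrix $Y$, let $\sigma(Y)$ be the minimum of $\|\pi(\cH)Y\|$ over monic polynomials $\pi$ of degree $m$. The roots may be restricted to $[\delta,\lambda_1]$, so $\sigma$ is Lipschitz.

We have $\sigma(Y)>0$ exactly when at least $m+1$ distinct eigenvalues of $\cH$ are present in $Y$. The minimizer $\pi_Y$ is then an orthogonal polynomial. It depends smoothly on $Y$, and its roots lie strictly between the extreme eigenvalues present in $Y$. A cycle of linear CG maps the normalized gradient $Y$ to
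\[
\Phi(Y)=\pi_Y(\cH)Y/\sigma(Y),
\]
up to a sign that plays no role below.

Put $Y'=\Phi(Y)$. It is orthogonal to $Y,\cH Y,\dots,\cH^{m-1}Y$, so $\langle\pi(\cH)Y',Y\rangle=\sigma(Y)$ for every monic $\pi$ of degree $m$. Hence $\sigma(Y')\ge\sigma(Y)$, and equality forces $\Phi(Y')=Y$.

Let $L=\lambda_1-\lambda_n$ be the largest eigenvalue of $\cH$, and let $b(Y)$ be the norm of the component of $Y$ in its eigenspace. Two linear cycles multiply $b(Y)$ by
\[
M(Y)=\frac{\pi_Y(L)\pi_{Y'}(L)}{\sigma(Y)\sigma(Y')}>0 .
\]
Suppose that $\sigma(Y')=\sigma(Y)$ and $b(Y)=0$. Then $\pi_Y\pi_{Y'}$ equals $\sigma(Y)\sigma(Y')$ at the largest eigenvalue $h$ present in $Y$. All roots of this product are less than $h$, and $h<L$. Therefore $M(Y)>1$ in this case.

Let $Y_r$ be the normalization of $\cH Z(X_{rm})$. The hypotheses give $\sigma(Y_0)>0$ and $b(Y_0)>0$. The set $\Omega$ of unit matrices with $\sigma\ge\sigma(Y_0)/2$ is compact and is mapped into itself by $\Phi$. By compactness, there is $\eta\in(0,1)$ such that $M\ge\eta$ on $\Omega$, and
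\[
M(Y)\ge1\quad\text{whenever}\quad Y\in\Omega,\quad b(Y)\le\eta,\quad\sigma(Y')-\sigma(Y)\le\eta .
\]

We turn to the nonlinear iteration. Lemma~\ref{lem:lin} gives $Y_{r+1}=\pm\Phi(Y_r)+O(\eps_r)$ as long as $Y_r\in\Omega$. By \eqref{eq:sum} and induction, $\sigma(Y_r)\ge\sigma(Y_0)-O(\eps)$, so all $Y_r$ lie in $\Omega$. Call $r$ exceptional if $\sigma(\Phi(Y_r))-\sigma(Y_r)>\eta$. These differences are nonnegative and add up to at most $\max\sigma+O(\eps)$. The number of exceptional indices is thus bounded by some $J$ independent of $\eps$.

With $b_r=b(Y_r)$, we have $b_{r+2}=M(Y_r)b_r+O(\eps_r+\eps_{r+1})$. The main term is at least $\eta b_r$ if $r$ is exceptional, and at least $\min(b_r,\eta^2)$ otherwise. Both expressions are nondecreasing and $1$-Lipschitz in $b_r$, so the errors accumulate at most additively. We obtain
\[
b_r\ge\eta^J\min(b_0,b_1,\eta^2)-O(\eps)\qquad\text{for all }r .
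\]
Here $b_0>0$ and $b_1=b_0\pi_{Y_0}(L)/\sigma(Y_0)+O(\eps)$. Hence $b_r$ is bounded below by a positive constant when $\eps$ is small.

Since $\lambda_1$ is simple, the eigenspace of $L$ consists of matrices supported in the first column. The first column $z$ of $Z=Z(X_{rm})$ therefore satisfies $\|z\|\ge b_r\delta\|Z\|/L$. The distance from the leading unit eigenvector of $A$ to the span of $X_{rm}$ is $\|(I+ZZ^T)^{-1/2}z\|$. Consequently,
\[
\lambda_1-\tilde\lambda_1(X_{rm})\ge(\lambda_1-\lambda_2)\frac{\|z\|^2}{1+\|Z\|^2},
\]
and \eqref{eq:quad} completes the proof.
\end{proof}

\section{Conclusion}

Unlike subspace iteration, gradient-type methods let the wanted eigenvalues interact. For restarted Riemannian CG with exact line search, we determined the worst local effect exactly: a cycle of $m$ steps is worth a Chebyshev filter of degree $\lfloor m/2^{p-1}\rfloor$. Bounded scalar coefficients cannot improve on this. When the wanted eigenvalues are tightly grouped, $E$ is close to $[\delta,1]$ and little is lost.

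A matrix coefficient changes the situation. Replacing $G$ by $G(X^TAX)^{-1}$, in the spirit of Riemannian preconditioning \cite{MS}, turns the eigenvalues of the linearization into $1-\lambda_j/\lambda_i\in[\delta,1]$. This uses the normalization \eqref{eq:norm}, and hence a lower bound for the spectrum. Our results do not address the asymptotic rate of CG without restarts, nor the size of the neighbourhood in which the local rates set in.

\end{document}
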